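# A limit cycle of the stochastic moving ball approximation method and lower bounds for nonconvex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Moving Ball Approximation (SMBA) method of Singh and Necoara alternates an exact gradient step with a step toward a ball approximation of one sampled constraint. Its known guarantees require a convex problem. We study how far they extend without convexity. For a smooth nonconvex objective and smooth, linearly regular convex constraints, under standard bounds and from a feasible start, SMBA reaches a KKT residual $\mathcal O(N^{-1/4})$ in $N$ iterations. With high probability, the same holds for nonconvex constraints with nondegenerate gradients. Our main result is that no constant or polynomially decaying stepsize in $(0,1]$ improves this exponent. For each relaxation parameter $\beta\in(0,1)$ we construct one problem in $\mathbb R^7$, with three convex quadratic constraints and a Slater point, on which sampling creates a rotational force. For small, slowly varying stepsizes $\alpha_k$ and a suitable feasible start, the iterates are caught by a limit cycle with constant probability, for an exponentially long time. Every convex combination of them then has a residual of order at least $\sqrt{\alpha_k}$, whatever multipliers are used.

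## 1 Introduction

We study the problem

$$
f^*=\inf_{x\in\mathcal Y\subseteq\mathbb R^n} f(x)\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega, \tag{1}
$$

where $\mathcal Y$ is a simple closed convex set, $\Omega$ is a possibly infinite index set, and $f$ and $h(\cdot,\xi)$ have Lipschitz gradients. The gradient of $f$ is known exactly, but each iteration sees only one random constraint.

*Motivation.* Singh and Necoara [1] proposed SMBA for convex instances of (1). They bounded the objective gap at an average of the iterates by a multiple of $(1+\sum\alpha_k^2)/\sum\alpha_k$. A ball approximation needs only smoothness, and the deterministic moving balls method [2] was designed to cover nonconvex problems. It is therefore natural to ask what SMBA achieves without convexity.

One might expect the rate $N^{-1/3}$ for the KKT residual. With a constant stepsize $\alpha$, the mean step of SMBA resembles a gradient step on a quadratic penalty with weight $1/\alpha$. Its noise lies along constraint gradients, where multipliers could absorb it. This suggests a residual of order $(\alpha N)^{-1/2}+\alpha$. We show that the second term is in fact $\sqrt\alpha$, because the averaged dynamics need not be a gradient flow.

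*Related work.* Random feasibility steps go back to Polyak [3]. They were developed for convex minimization in [4, 5] and recently in [6]. Lower bounds for some projection methods on convex problems appear in [7]. For nonconvex problems, methods that use every constraint at each iteration attain the rate $N^{-1/2}$ [8]. The sampling method of Jin and Wang [9] keeps dual variables. As summarized in [1], its rate is $N^{-1/4}$, improving to $N^{-1/3}$ from a feasible start. The rate $N^{-1/4}$ is also known for stochastic methods that project onto the whole feasible set, either at each iteration [10] or once [11].

The matching lower bounds for stochastic gradient descent [12] and for general stochastic methods [13] rely on noise in the objective gradient. They do not apply to SMBA, where this gradient is exact and only violated constraints generate noise. We know of no earlier stationarity lower bound for this type of method.

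Several of our tools are borrowed. The upper bound adapts the Moreau envelope argument of Davis and Drusvyatskiy [10]. Quadratic constraints with dependent gradients and rotated Hessians were used by Anitescu [14] to study second-order conditions. Averaging with a corrector and lock-in estimates are standard in stochastic approximation [15, 16]. The idea that sampling noise can produce cycles appears, for unconstrained stochastic gradient descent, in [17].

*Contributions.* The main results are the following.

(i) For a smooth nonconvex objective, under Assumptions 1–3 and from a feasible start, a bound of the same form as in [1] holds for the squared KKT residual (Theorem 7). Its constant involves neither $n$ nor $|\Omega|$, except through the constants in these assumptions. For nonconvex constraints, the bound holds up to an exit time whose probability we estimate.

(ii) For each $\beta\in(0,1)$ we construct one problem with three convex quadratic constraints on which, for small and slowly varying stepsizes, the residual stays above a multiple of $\sqrt{\alpha_k}$ (Theorem 13, which also gives the probability). The bound covers all convex combinations of the iterates. It concerns partial derivatives in variables that no constraint involves, so it does not depend on how approximate complementarity is defined.

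(iii) Consequently, $1/4$ is the best worst-case exponent of SMBA over constant and polynomially decaying stepsizes in $(0,1]$, even from a feasible start (Theorems 14 and 15). These are lower bounds for the algorithm, not for its oracle. Adaptive and abruptly changing stepsizes are not covered.

*Content.* Section 2 states the assumptions and Section 3 recalls SMBA. Section 4 proves the upper bound and Section 5 the lower bounds.

## 2 Notations and assumptions

Let $\mathcal X\ne\emptyset$ be the feasible set of (1), and assume $f^*>-\infty$. We write

$$
D(x)=\operatorname{dist}(x,\mathcal X),\qquad (a)_+=\max(a,0),\qquad S_N=\sum_{k<N}\alpha_k.
$$

The set $\Omega$ carries a distribution $\mathbf P$, and all data are measurable in $\xi$. The symbol $\mathbb E_k$ denotes expectation given $\xi_0,\dots,\xi_{k-1}$.

**Assumption 1.** On $\mathcal Y$, the gradient $\nabla f$ is $L$-Lipschitz and $\nabla h(\cdot,\xi)$ is $L_\xi$-Lipschitz, with $0<L_\xi\le L$. Moreover, $\|\nabla f\|\le B$, $\|\nabla h(\cdot,\xi)\|\le B$ and $L_\xi h(\cdot,\xi)\le B^2$ on $\mathcal Y$.

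**Assumption 2.** There is $c>0$ such that $D(x)^2\le c\,\mathbb E_\xi[(h(x,\xi))_+^2]$ for all $x\in\mathcal Y$.

Apart from the smoothness of $f$, these correspond to the smoothness, boundedness and linear regularity conditions of [1]. The next assumption permits nonconvex constraints.

**Assumption 3.** One of the following holds.

(a) Every $h(\cdot,\xi)$ is convex.

(b) There is $\sigma>0$ such that $\|\nabla h(x,\xi)\|\ge\sigma$ whenever $x\in\mathcal Y$, $h(x,\xi)>0$ and $D(x)\le\sigma$.

For upper bounds we use the KKT residual

$$
\mathcal R(x)=\inf\Big\{\|x-\bar x\|+\big\|\nabla f(\bar x)+\mathbb E_\xi[\lambda(\xi)\nabla h(\bar x,\xi)]+\bar n\big\|\Big\}.
$$

The infimum is over $\bar x\in\mathcal X$, vectors $\bar n$ in the normal cone $N_{\mathcal Y}(\bar x)$, and nonnegative $\lambda\in L^2(\mathbf P)$ with $\lambda(\xi)h(\bar x,\xi)=0$ almost surely.

For lower bounds we use a weaker measure. Call a coordinate *free* if $\mathcal Y$ does not restrict it and no $h(\cdot,\xi)$ depends on it. Let $\mathcal G(x)$ be the norm of the gradient of $f$ in the free coordinates. The gradient of the Lagrangian at $x$ has norm at least $\mathcal G(x)$ for every choice of multipliers, and

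$$
\mathcal G(x)\le\max(1,L)\,\mathcal R(x)\qquad\forall x\in\mathcal Y. \tag{2}
$$

## 3 Stochastic moving ball approximation algorithm

We recall the method of [1].

> **Algorithm 1 (SMBA).** Fix $x_0\in\mathcal Y$, stepsizes $\alpha_k>0$ and $\beta\in(0,1)$. For $k\ge0$, draw $\xi_k\sim\mathbf P$ independently and set
> $$v_k=\Pi_{\mathcal Y}\big(x_k-\alpha_k\nabla f(x_k)\big),\qquad x_{k+1}=\Pi_{\mathcal Y}\big(v_k-t_k\nabla h(v_k,\xi_k)\big).$$

To define $t_k$, abbreviate $h=h(v_k,\xi_k)$ and $g=\nabla h(v_k,\xi_k)$. If $h\le0$, then $t_k=0$. Otherwise $t_k=\beta h/p$, where

$$
p=\begin{cases}\frac12\|g\|\Big(\|g\|+\sqrt{\|g\|^2-2L_{\xi_k}h}\Big),&\text{if }\|g\|^2>2L_{\xi_k}h,\\[2pt] L_{\xi_k}h,&\text{otherwise.}\end{cases} \tag{3}
$$

The first case is a relaxed projection onto the ball defined by the quadratic upper model of the constraint. In that case $0\le\|g\|^2-p\le L_{\xi_k}h$. In both cases $\|g\|^2/2\le p\le B^2$.

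**Lemma 4.** *Let Assumption 1 hold. Put $\ell=0$ if the constraints are convex and $\ell=L$ otherwise. Then, for every $\bar x\in\mathcal X$,*

$$
\|x_{k+1}-\bar x\|^2\le(1+\ell t_k)\|v_k-\bar x\|^2-\frac{2\beta(1-\beta)}{B^2}(h(v_k,\xi_k))_+^2.
$$

*Proof.* We may assume $h>0$. Since $h(\bar x,\xi_k)\le0$, we have $\langle g,v_k-\bar x\rangle\ge h-\frac\ell2\|v_k-\bar x\|^2$. Also, $t_k\|g\|^2\le2\beta h$. Hence

$$
\|v_k-t_kg-\bar x\|^2\le(1+\ell t_k)\|v_k-\bar x\|^2-2(1-\beta)t_kh.
$$

The claim follows from $t_k\ge\beta h/B^2$ and the nonexpansiveness of $\Pi_{\mathcal Y}$. ∎

## 4 Convergence analysis of SMBA without convexity

In this section Assumptions 1–3 hold, and $C$ denotes constants depending only on $L,B,c,\beta$ and, in case (b), $\sigma$. We first obtain multipliers from linear regularity.

**Lemma 5.** *Let $\bar x$ minimize a smooth function $F$ over $\mathcal X$. Then there is a nonnegative $\lambda\in L^2(\mathbf P)$, supported on $I=\{\xi:h(\bar x,\xi)=0\}$, such that*

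$$
-\nabla F(\bar x)-\mathbb E_\xi[\lambda(\xi)\nabla h(\bar x,\xi)]\in N_{\mathcal Y}(\bar x).
$$

*Proof.* Put $g=\nabla F(\bar x)$ and let $d\in\mathcal Y-\bar x$. Assumption 2 and dominated convergence give, as $s\downarrow0$,

$$
D(\bar x+sd)\le s\sqrt c\,\big\|\mathbf 1_I\langle\nabla h(\bar x,\cdot),d\rangle_+\big\|_{L^2}+o(s).
$$

Comparing $\bar x$ with a point of $\mathcal X$ nearest to $\bar x+sd$ yields

$$
\langle g,d\rangle+\sqrt c\,\|g\|\,\big\|\mathbf 1_I\langle\nabla h(\bar x,\cdot),d\rangle_+\big\|_{L^2}\ge0.
$$

This extends to all $d$ in the tangent cone of $\mathcal Y$ at $\bar x$. The left side is the support function of the set of vectors $g+\mathbb E_\xi[\lambda\nabla h(\bar x,\xi)]$, with $\lambda\ge0$ supported on $I$ and $\|\lambda\|_{L^2}\le\sqrt c\|g\|$. This set is convex and compact. By separation, it meets $-N_{\mathcal Y}(\bar x)$. ∎

Let $\kappa=\min\{1/2,\,2\beta(1-\beta)/(cB^2)\}$. In case (a), put $H=0$ and $d_0=\infty$. In case (b), put $H=2LB/\sigma^2$ and $d_0=\min\{\sigma,\kappa/(8H)\}$. Define

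$$
K=\frac{8H}{\kappa},\quad \omega(x)=1+KD(x),\quad \bar\alpha=\min\Big\{1,\frac{d_0}{2B}\Big\},\quad \tau=\inf\{k:D(x_k)>d_0/2\}.
$$

For convex constraints, $\omega\equiv1$, $\bar\alpha=1$ and $\tau=\infty$. For nonconvex constraints, the weight $\omega$ compensates for the expansion allowed by Lemma 4.

**Lemma 6.** *Let $x_0\in\mathcal X$ and $\alpha_k\le\bar\alpha$. On $\{k<\tau\}$, for every $\bar x\in\mathcal X$,*

$$
\mathbb E_k\big[\omega(x_{k+1})\|x_{k+1}-\bar x\|^2\big]\le\omega(v_k)\|v_k-\bar x\|^2. \tag{4}
$$

*Moreover, for $q\in\{2,4\}$,*

$$
\sum_{k\le N}\mathbb E\big[D(x_k)^q\mathbf 1_{k\le\tau}\big]\le C\sum_{k<N}\alpha_k^q. \tag{5}
$$

*Proof.* On $\{k<\tau\}$ we have $d:=D(v_k)\le D(x_k)+B\alpha_k\le d_0$. In case (b), $t_k\le2Bd/\sigma^2$. Thus $\ell t_k\le Hd\le\kappa/8$ in both cases. Lemma 4 and Assumption 2 give

$$
D(x_{k+1})^2\le(1+Hd)d^2,\qquad \mathbb E_kD(x_{k+1})^2\le(1+Hd-\kappa)d^2.
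$$

It follows that $\mathbb E_kD(x_{k+1})^q\le(1-\kappa/2)d^q$ for $q=2,4$, and that $\mathbb E_kD(x_{k+1})\le(1-\kappa/4)d$. Now (4) follows from Lemma 4 and

$$
(1+Hd)\big(1+K(1-\kappa/4)d\big)\le1+Hd+K(1-\kappa/8)d=1+Kd.
$$

Let $e_k$ be the $k$th term on the left of (5). Since $d^q\le(1+\kappa/4)D(x_k)^q+C\alpha_k^q$, we get $e_{k+1}\le(1-\kappa/4)e_k+C\alpha_k^q$. Summing, with $e_0=0$, proves (5). ∎

**Theorem 7.** *Let Assumptions 1–3 hold, $\beta\in(0,1)$, $x_0\in\mathcal X$ and $\alpha_k\le\bar\alpha$. Then*

$$
\sum_{k<N}\alpha_k\,\mathbb E\big[\mathcal R(x_k)^2\mathbf 1_{k<\tau}\big]\le C\Big(f(x_0)-f^*+\sum_{k<N}\alpha_k^2\Big). \tag{6}
$$

*In case (a), $\tau=\infty$. In case (b), $\mathbb P(\tau\le N)\le C\sum_{k<N}\alpha_k^4$.*

*Proof.* The last claim follows from (5) with $q=4$, since $D(x_\tau)>d_0/2$. For (6), put $\mu=L+KB+1$ and

$$
\Phi(x)=\min_{\bar x\in\mathcal X}\Big\{f(\bar x)+\frac\mu2\,\omega(x)\|x-\bar x\|^2\Big\}.
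$$

Then $\Phi\ge f^*$ and $\Phi(x_0)\le f(x_0)$. Fix $k<\tau$, so that $1\le\omega(x_k)\le2$. Let $\bar x$ attain the minimum at $x_k$, and put $d=\|x_k-\bar x\|$. Lemma 5 gives $\mathcal R(x_k)\le(1+2\mu)d$.

Comparing $\bar x$ with a feasible point nearest to $x_k$, we obtain

$$
f(x_k)-f(\bar x)\ge\frac\mu2d^2-BD(x_k)-\mu D(x_k)^2.
$$

Since $\langle\nabla f(x_k),x_k-\bar x\rangle\ge f(x_k)-f(\bar x)-\frac L2d^2$ and $\alpha_k\le1$, it follows that

$$
\|v_k-\bar x\|^2\le\big(1-(\mu-L)\alpha_k\big)d^2+C\big(\alpha_k^2+D(x_k)^2\big).
$$

Use $\bar x$ as a candidate in $\Phi(x_{k+1})$. By (4) and $\omega(v_k)\le(1+KB\alpha_k)\omega(x_k)$,

$$
\mathbb E_k\Phi(x_{k+1})\le\Phi(x_k)-\frac\mu2\alpha_kd^2+C\big(\alpha_k^2+D(x_k)^2\big).
$$

Sum over $k<\min(N,\tau)$, take expectations and apply (5) with $q=2$. ∎

We record two stepsize choices.

1. Let $\alpha_k=N^{-1/2}\le\bar\alpha$. By Markov's inequality, $\min_{k<N}\mathcal R(x_k)=\mathcal O(\epsilon^{-1/2}N^{-1/4})$ with probability at least $1-\epsilon-C/N$.
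2. Let $\alpha_k=\alpha_0(k+1)^{-a}$, with $0<a<1$ and $\alpha_0\le\bar\alpha$. Then
$$\mathbb E\Big[\min_{k<N}\mathcal R(x_k)^2\,\mathbf 1_{\tau=\infty}\Big]=\mathcal O\big(N^{-\min(a,1-a)}\big),$$
with an extra factor $\ln N$ if $a=1/2$. In case (b), $\mathbb P(\tau<\infty)=\mathcal O(\alpha_0^4)$ when $a>1/4$.

## 5 Lower bounds for SMBA

We now show that the term $\sum\alpha_k^2$ in (6) is necessary. Fix $\beta\in(0,1)$. Constants implied by $\mathcal O(\cdot)$ depend only on $\beta$.

### 5.1 The hard problem

Identify $\mathbb R^2$ with $\mathbb C$ and write

$$
x=(w,u,y,z,r)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R.
$$

Let $\mathbf P$ be uniform on $\Omega=\{0,1,2\}$, and put

$$
a_0=1,\quad a_1=-\sqrt{1+\beta},\quad a_2=-\sqrt{1+2\beta},\qquad \theta_j=\frac{\beta}{1+a_j^2}=\frac\beta{2+j\beta}.
$$

The simple set is $\mathcal Y=\{w\le1,\ -1\le u\le0,\ |y|\le1\}$, and the constraints are

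$$
h(x,j)=w+a_ju+\varphi_j(y),\qquad \varphi_j(y)=\tfrac12|y|^2+\tfrac12\operatorname{Re}(\bar q_jy^2). \tag{7}
$$

The objective is

$$
f(x)=-w-u+\vartheta(x)F(y,z,r),\qquad F=-\frac{1+\gamma}2|y|^2+\frac12|y-z|^2+\frac{(r^2-|y|^2)^2}{4(r^2+|y|^2)}. \tag{8}
$$

Here $\vartheta:\mathbb R^7\to[0,1]$ is a smooth radial cutoff, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. The numbers $q_j\in\mathbb C$, with $|q_j|\le1$, and $\gamma\in(0,1]$ are chosen in Lemmas 9 and 10.

Each $\varphi_j$ is a convex quadratic form, with $0\le\varphi_j\le|y|^2$ and gradient $y+q_j\bar y$. We take $L_j=2$. The last term of $F$, extended by $0$ at $(y,r)=0$, is homogeneous of degree two and smooth elsewhere, so its gradient is Lipschitz. Lowering $w$ by $\max_j(h(x,j))_+$ makes any $x\in\mathcal Y$ feasible, and lowering it further gives a Slater point. Hence Assumptions 1, 2 and 3(a) hold, with $c=3$. The variables $z$ and $r$ are free.

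The variables have separate roles. The pair $(w,u)$ fluctuates at scale $\alpha_k$ and determines the mean value of $t_k$ for each constraint. These means respond nonsymmetrically to the offsets $\varphi_j(y)$, which makes $y$ rotate at scale $\sqrt{\alpha_k}$. The variable $z$ follows $y$ without catching it. The variable $r$ follows $|y|$ and prevents averaging from helping.

In the variables $W=w/\alpha-2/\beta$ and $U=u/\alpha$, the motion of $(w,u)$ will be approximated by the maps

$$
\Psi_j(W,U)=\big(W+1-T_j,\ \min\{0,\,U+1-a_jT_j\}\big),\qquad T_j=\big(1+\theta_j(W+a_jU-j)\big)_+.
$$

Define

$$
\mathcal K=\{U\le0,\ W+U\ge0,\ W-U\le2\},\qquad \mathcal K'=\mathcal K\cap\{W-U\ge\beta/3\}.
$$

**Lemma 8.** *(i) On $\mathcal K$ we have $T_j\ge1/2$ for all $j$, and*

$$
U+1-a_0T_0\le-\tfrac\beta2(W-U),\qquad U+1-a_jT_j\ge\tfrac12\quad(j=1,2).
$$

*Each $\Psi_j$ is affine on $\mathcal K$. The map $\Psi_0$ preserves $\mathcal K$ and $\mathcal K'$, while $\Psi_1$ and $\Psi_2$ map $\mathcal K$ into $\mathcal K'$.*

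*(ii) Every orbit starting at $(1-2/\beta,0)$ stays in $[-2/\beta,2]\times[-1,0]$. It lies in $\mathcal K'$ once at least $6/\beta^2+2$ nonzero indices have been used.*

*Proof.* (i) On $\mathcal K$ we have $0\le-U\le\min(W,1)$ and $W+a_jU\ge0$. Hence $T_j\ge1-j\theta_j\ge1/2$.

For $j=0$,

$$
U+1-T_0=-\tfrac\beta2(W-U)+(1-\beta)U.
$$

So $\Psi_0$ preserves $W-U$ and multiplies $W+U$ by $1-\beta$.

For $j=1,2$, we have $U+1+|a_j|T_j\ge1/2$. Thus $\Psi_j=(W',0)$, with

$$
W'=(1-\theta_j)W-\theta_j|a_j||U|+j\theta_j. \tag{9}
$$

Since $|U|\le W\le2$ and $\theta_j(1+|a_j|)\le1$, we get $\beta/3\le j\theta_j\le W'\le2$.

(ii) Suppose $-2/\beta\le W<0$ and $U=0$. Then $\Psi_0=((1-\beta/2)W,0)$. For $j=1,2$, we have $\Psi_j=(W',0)$ with $W'=W+\theta_j(j-W)\in[W+\beta/3,2]$. The orbit therefore enters $\mathcal K$ after at most $\lceil6/\beta^2\rceil$ nonzero indices. Part (i) finishes the proof. ∎

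The mean values $\Lambda_j$ of $t_k\mathbf 1_{\xi_k=j}$ will be governed by the following linear system in $(\Lambda,w,u)\in\mathbb R^3\times\mathbb R^2$:

$$
\frac3{\theta_j}\Lambda_j-w-a_ju=\varphi_j\quad(j=0,1,2),\qquad \sum_j\Lambda_j=\alpha,\qquad 2u+3\Lambda_0=\alpha. \tag{10}
$$

The next lemma identifies the source of the rotation.

**Lemma 9.** *System (10) is nonsingular. There are $q_j\in\mathbb C$ with $|q_j|\le1$, a number $\gamma_0>0$, and $A\in\mathbb C$ with $\operatorname{Re}A>0>\operatorname{Im}A$, such that for all $\alpha$ and $y$ the solution with $\varphi_j=\varphi_j(y)$ satisfies*

$$
\sum_jq_j\Lambda_j=Ay^2, \tag{11}
$$

*and such that $\max_j\varphi_j(y)\ge\frac{1+\gamma_0}2|y|^2$.*

*Proof.* On the plane $E=\{\Lambda:\sum_j\Lambda_j=0\}$ consider the bilinear form

$$
\mathcal B(\Lambda',\Lambda)=\sum_j\frac3{\theta_j}\Lambda'_j\Lambda_j+\frac32\Big(\sum_ja_j\Lambda'_j\Big)\Lambda_0.
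$$

For $\alpha=0$, eliminating $u$ and $w$ from (10) gives

$$
\Lambda\in E,\qquad \mathcal B(\Lambda',\Lambda)=\langle\Lambda',\varphi\rangle\quad\forall\Lambda'\in E. \tag{12}
$$

For $\Lambda\ne0$,

$$
\mathcal B(\Lambda,\Lambda)\ge3\sum_j(1+a_j^2)\Lambda_j^2-\frac34\sum_{j=1,2}(\Lambda_0^2+a_j^2\Lambda_j^2)>0.
$$

Hence (10) is nonsingular. Its solution has the form $\Lambda=\alpha\lambda+M\varphi$, where $M\varphi$ solves (12).

By Lemma 8, the affine map $\frac13\sum_j\Psi_j$ has a fixed point $(W,U)\in\mathcal K$. At this point, $\Lambda_j=T_j/3$, $w=W+2/\beta$ and $u=U$ solve (10) with $\alpha=1$ and $\varphi=0$. Therefore $\lambda_j\ge1/6$.

The form $\mathcal B$ is not symmetric. Indeed, for $\Lambda=(1,-1,0)$ and $\Lambda'=(0,1,-1)$,

$$
\mathcal B(\Lambda',\Lambda)-\mathcal B(\Lambda,\Lambda')=\tfrac32(a_1-a_2)\ne0.
$$

Choose a basis $e,e'$ of $E$ that is orthonormal for the symmetric part of $\mathcal B$. Orient it so that $\varpi:=\mathcal B(e',e)=-\mathcal B(e,e')$ is positive. Since $\lambda,e,e'$ form a basis of $\mathbb R^3$, we may define $q$ by

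$$
\sum_jq_j\lambda_j=0,\qquad\sum_jq_je_j=\epsilon_0,\qquad\sum_jq_je'_j=\mathrm i\epsilon_0,
$$

with $\epsilon_0>0$ small enough that $|q_j|\le1$. Then

$$
\langle e,\varphi(y)\rangle+\mathrm i\langle e',\varphi(y)\rangle=\tfrac12\epsilon_0y^2.
$$

Write $M\varphi(y)=se+s'e'$. Equation (12) becomes $(1+\mathrm i\varpi)(s+\mathrm is')=\epsilon_0y^2/2$. This proves (11) with $A=\epsilon_0^2/(2(1+\mathrm i\varpi))$.

Finally, the $q_j$ span $\mathbb C$ over $\mathbb R$, and a combination of them with positive coefficients vanishes. So $0$ is interior to their convex hull, which gives $\gamma_0$. ∎

For the slow motion we use the variables

$$
Z=(\rho,\zeta,s)=\big(|y|^2/\alpha,\ 1-z/y,\ r/|y|\big)\in\mathbb R\times\mathbb C\times\mathbb R.
$$

The last term of $F$ equals $|y|^2\chi(s)$, where $\chi(s)=(s^2-1)^2/(4(s^2+1))$. Note that $\chi(1)=\chi'(1)=0$ and $\chi''(1)=1$. Define

$$
\begin{aligned}
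G(Z)&=\gamma-\zeta-2\chi(s)+s\chi'(s)-A\rho,\\
V(Z)&=\big(2\rho\operatorname{Re}G,\ \ -\zeta+(1-\zeta)G,\ \ -\chi'(s)-s\operatorname{Re}G\big).
\end{aligned}
$$

The averaged dynamics will be $\dot Z=V(Z)$ and $\dot y=G(Z)y$, a variant of the Hopf normal form. A stable zero of $V$ at which $G$ is imaginary and nonzero is therefore a limit cycle for $y$.

**Lemma 10.** *For every $\delta>0$ there are $\gamma\in(0,\min(1,\gamma_0)]$ and a zero $Z^*=(\rho^*,\zeta^*,1)$ of $V$ such that $0<\rho^*\le\delta/2$, $0<|\zeta^*|\le1/2$, and all eigenvalues of the Jacobian $V'(Z^*)$ have negative real part.*

*Proof.* For $\nu>0$ put

$$
\zeta^*=\frac{\mathrm i\nu}{1+\mathrm i\nu},\qquad\rho^*=\frac{\nu+\operatorname{Im}\zeta^*}{|\operatorname{Im}A|},\qquad\gamma=\operatorname{Re}\zeta^*+\rho^*\operatorname{Re}A.
$$

Then $G(Z^*)=\mathrm i\nu$ and $V(Z^*)=0$. The numbers $\rho^*$, $|\zeta^*|$ and $\gamma$ are positive and tend to zero with $\nu$.

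At $Z^*$ we have $dG=-d\zeta+ds-A\,d\rho$. The first row of $V'(Z^*)$ is $2\rho^*\operatorname{Re}dG$. As $\nu\to0$, the other rows converge to

$$
-d\zeta+dG,\qquad-ds-\operatorname{Re}dG. \tag{13}
$$

The $3\times3$ block of (13) in the variables $(\zeta,s)$ has eigenvalues $-1,-2,-3$. Hence three eigenvalues of $V'(Z^*)$ converge to these numbers, and the fourth is real.

Setting (13) to zero with $d\rho=1$ gives $\operatorname{Re}dG=-\operatorname{Re}A/3$. By the Schur complement formula for the determinant, the fourth eigenvalue equals $2\rho^*(-\operatorname{Re}A/3+o(1))$. It is negative for small $\nu$. ∎

The problem is now determined by the number $\delta=\delta(\beta)$ of Lemma 11 below. Its optimal value is $f^*=f(0)=0$. Indeed, on $\mathcal X$ we have $-w-u\ge(a_j-1)u+\varphi_j\ge\varphi_j$ for every $j$, while $\vartheta F\ge-\frac{1+\gamma_0}2|y|^2$.

### 5.2 The limit cycle of SMBA

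We consider stepsizes satisfying

$$
\alpha_0\le\eta,\qquad0\le\alpha_k-\alpha_{k+1}\le\eta\alpha_k^2\quad\forall k\ge0, \tag{14}
$$

where $\eta\le\delta$ is chosen last. Up to the end of Lemma 12, implied constants are independent of $\delta$, $\gamma$ and $\eta$.

Write $v_k=(w_k,u_k,y_k,z_k,r_k)$, and let $W_k,U_k,Z_k$ be the scaled variables of $v_k$ with $\alpha=\alpha_k$. Call $v_k$ *tame* if

$$
0<|y_k|^2\le\delta\alpha_k,\qquad|z_k|\le2|y_k|,\qquad|r_k|\le2|y_k|.
$$

Suppose that $v_k$ is tame and $(W_k,U_k)\in\mathcal Q:=[-2/\beta-1,3]\times[-2,0]$. For small $\delta$, the passage from $v_k$ to $v_{k+1}$ takes place in the ball of radius $1/2$. There $\vartheta=1$, and only the bound $u\le0$ can affect the projections. Moreover, $h(v_k,j)=\mathcal O(\alpha_k)$ and $\|\nabla h(v_k,j)\|^2=1+a_j^2+\mathcal O(\alpha_k)$. If $\xi_k=j$, then (3) gives

$$
\begin{aligned}
t_k&=\theta_j(h(v_k,j))_++\mathcal O(\alpha_k^2),\\
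w_{k+1}&=w_k-t_k+\alpha_{k+1},\\
u_{k+1}&=\min\{0,\ u_k-a_jt_k+\alpha_{k+1}\}.
\end{aligned} \tag{15}
$$

In particular,

$$
t_k/\alpha_k=T_j(W_k,U_k)+\mathcal O(\delta),\qquad(W_{k+1},U_{k+1})=\Psi_j(W_k,U_k)+\mathcal O(\delta). \tag{16}
$$

Fix $J=J(\beta)$ so that, with probability at least $9/10$, at least $6/\beta^2+2$ of $\xi_0,\dots,\xi_{J-1}$ are nonzero. Let $\mathcal E_N$ be the event that this happens and that no $k\le N$ starts a run of more than $1/\alpha_k$ zeros. Then

$$
\mathbb P(\mathcal E_N)\ge\frac9{10}-\sum_{k\le N}3^{-1/\alpha_k}. \tag{17}
$$

Finally, put $\mathcal K_\delta=\{U\le0,\ W+U\ge-\sqrt\delta,\ \beta/4\le W-U\le2+\sqrt\delta\}$.

**Lemma 11.** *There is $\delta=\delta(\beta)\in(0,1/2]$ for which the following hold under (14).*

*(i) If $v_k$ is tame and $(W_k,U_k)\in\mathcal K_\delta$, then all three constraints are violated at $v_k$, and*

$$
u_{k+1}=(u_k-t_k+\alpha_{k+1})\mathbf 1_{\xi_k=0}.
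$$

*(ii) Suppose that $(W_0,U_0)$ is within $\delta$ of $(1-2/\beta,0)$, that $\mathcal E_N$ occurs, and that $v_0,\dots,v_k$ are tame, with $k\le N$. Then $(W_i,U_i)\in\mathcal Q$ for $i\le k+1$, and $(W_i,U_i)\in\mathcal K_\delta$ for $J\le i\le k+1$.*

*Proof.* (i) Every point of $\mathcal K_\delta$ is within $\mathcal O(\sqrt\delta)$ of $\mathcal K\cap\{W-U\ge\beta/4\}$. On the latter set, Lemma 8 gives $T_j\ge1/2$. It also shows that the second argument of the minimum is at most $-\beta^2/8$ for $j=0$ and at least $1/2$ otherwise. By (16), these signs persist for small $\delta$.

(ii) The maps $\Psi_j$ are Lipschitz. By (16), for $i\le J$ the point $(W_i,U_i)$ is within $\mathcal O(\delta)$ of the orbit in Lemma 8(ii). It therefore lies in $\mathcal Q$, and at time $J$ it is within $\mathcal O(\delta)$ of $\mathcal K'$. We continue by induction from a point of $\mathcal K_\delta\subseteq\mathcal Q$.

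*Case $\xi_i=0$.* By (i), the new value of $W+U$ is $(1-\beta)(W_i+U_i)+\mathcal O(\delta)\ge-\sqrt\delta$. The difference $w-u$ does not change. By (14), $W-U$ thus increases by an amount in $[0,\mathcal O(\delta\alpha_i)]$. On $\mathcal E_N$, its total increase over a run of zeros is $\mathcal O(\delta)$.

*Case $\xi_i\ne0$.* Here $U_{i+1}=0$, and $W_{i+1}$ is given by (9) up to $\mathcal O(\delta)$. Since $\theta_j\ge\beta/4$,

$$
\beta/3-\mathcal O(\sqrt\delta)\le W_{i+1}\le2+(1-\beta/4)\sqrt\delta+\mathcal O(\delta).
$$

For small $\delta$, the margin below $2+\sqrt\delta$ absorbs the increase over the next run of zeros. The same is true of the margin at time $J$. Hence the point stays in $\mathcal K_\delta$. ∎

The next lemma averages out the fast variables.

**Lemma 12.** *Let (14) hold, let $v_k$ be tame and let $(W_k,U_k)\in\mathcal Q$. Then $Z_{k+1}-Z_k=\mathcal O(\alpha_k)$. If also $(W_k,U_k)\in\mathcal K_\delta$, then*

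$$
Z_{k+1}-b_{k+1}=Z_k-b_k+\alpha_kV(Z_k)+m_k+\mathcal O(\eta\alpha_k). \tag{18}
$$

*Here $b_i$ is a fixed function of $(v_i,\alpha_i)$, $\mathbb E_km_k=0$, and $b_k,b_{k+1},m_k=\mathcal O(\alpha_k)$.*

*Proof.* We have

$$
\nabla_yF=(-1-\gamma+\zeta+2\chi-s\chi')y,\qquad\nabla_zF=-\zeta y,\qquad\partial_rF=|y|\chi'.
$$

Since $t_k=\mathcal O(\alpha_k)$, a feasibility step followed by a gradient step gives

$$
\frac{y_{k+1}}{y_k}=1+\alpha_kG(Z_k)+\varepsilon_k+\mathcal O(\alpha_k^2),\qquad\varepsilon_k=(\alpha_k-t_k)-\big(t_kq_{\xi_k}-Ay_k^2\big)\frac{\bar y_k}{y_k}.
$$

Likewise, $z_{k+1}=z_k+\alpha_k\zeta_ky_k$ and $r_{k+1}=r_k-\alpha_k|y_k|\chi'(s_k)$, up to errors $\mathcal O(\alpha_k^2|y_k|)$. Using $\varepsilon_k=\mathcal O(\alpha_k)$ and $\alpha_k/\alpha_{k+1}=1+\mathcal O(\eta\alpha_k)$, we obtain

$$
Z_{k+1}=Z_k+\alpha_kV(Z_k)+\big(2\rho_k\operatorname{Re}\varepsilon_k,\ (1-\zeta_k)\varepsilon_k,\ -s_k\operatorname{Re}\varepsilon_k\big)+\mathcal O(\eta\alpha_k). \tag{19}
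$$

This proves the first claim.

Now let $(W_k,U_k)\in\mathcal K_\delta$. Put $\Lambda_j=\mathbb E_k[t_k\mathbf 1_{\xi_k=j}]$ and $\pi_k=(w_k,u_k)$. By (15) and Lemma 11(i),

$$
\begin{aligned}
\tfrac3{\theta_j}\Lambda_j-w_k-a_ju_k&=\varphi_j(y_k)+\mathcal O(\alpha_k^2),\\
\textstyle\sum_j\Lambda_j&=\alpha_{k+1}-\mathbb E_k[w_{k+1}-w_k],\\
2u_k+3\Lambda_0&=\alpha_{k+1}-3\,\mathbb E_k[u_{k+1}-u_k].
\end{aligned}
$$

This is (10) with a perturbed right side. By Lemma 9, both $\mathbb E_k[\alpha_k-t_k]$ and $\mathbb E_k[t_kq_{\xi_k}-Ay_k^2]$ are fixed linear functions of $\mathbb E_k[\pi_{k+1}-\pi_k]$, up to $\mathcal O(\alpha_k^2)$.

All the random quantities just named are $\mathcal O(\alpha_k)$. Subtracting their conditional means, we can write the third term on the right of (19) as

$$
R_k(\pi_{k+1}-\pi_k)+m_k+\mathcal O(\alpha_k^2),
$$

with $\mathbb E_km_k=0$ and $m_k=\mathcal O(\alpha_k)$. The matrix $R_k$ is a fixed smooth function of $(Z_k,\bar y_k/y_k)$. Hence $R_k=\mathcal O(1)$ and $R_{k+1}-R_k=\mathcal O(\alpha_k)$. With $b_i=R_i\pi_i$ we get

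$$
R_k(\pi_{k+1}-\pi_k)=b_{k+1}-b_k+\mathcal O(\alpha_k^2),
$$

which proves (18). ∎

We can now state the main result.

**Theorem 13.** *For every $\beta\in(0,1)$ there are $\eta,c_0,c_1>0$ such that the following holds for problem (7)–(8). For any stepsizes satisfying (14), there is a feasible $x_0$ with $f(x_0)-f^*=\mathcal O(\alpha_0)$ such that, for every $N\le\infty$, with probability at least*

$$
\frac9{10}-9\sum_{k\le N}e^{-c_1/\alpha_k},
$$

*the iterates of SMBA satisfy*

$$
\mathcal G(x)\ge c_0\sqrt{\alpha_k}\qquad\text{for all }k\le N\text{ and all }x\in\operatorname{conv}\{x_0,\dots,x_k\}.
$$

*Proof.* The numbers $\delta$, $\gamma$ and $Z^*$ are now fixed. Implied constants may depend on them, but not on $\eta$. Put $y^0=\sqrt{\rho^*\alpha_0}$ and

$$
x_0=\big(-\rho^*\alpha_0,\ 0,\ y^0,\ (1-\zeta^*)y^0,\ y^0\big). \tag{20}
$$

This point is feasible because $\varphi_j\le|y|^2$, and $f(x_0)=\mathcal O(\alpha_0)$. Also, $(W_0,U_0)=(1-2/\beta-\rho^*,0)$ and $Z_0=Z^*+\mathcal O(\eta)$.

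*Step 1: the noise.* Define $m_k$ by Lemma 12 if $k\ge J$, $v_k$ is tame and $(W_k,U_k)\in\mathcal K_\delta$. Otherwise put $m_k=0$. These are martingale differences of size $\mathcal O(\alpha_k)$. Let

$$
E_0=0,\qquad E_{k+1}=(1-\alpha_k)E_k+m_k.
$$

Then $E_k$ is a sum of martingale differences with deterministic weights. The squares of the bounds on its terms sum to $\mathcal O(\sigma_k^2)$, where

$$
\sigma_0=0,\qquad\sigma_{k+1}^2=(1-\alpha_k)^2\sigma_k^2+\alpha_k^2.
$$

By (14) and induction, $\sigma_k^2\le\alpha_k$. The Azuma–Hoeffding inequality, applied to the four real coordinates, gives

$$
\mathbb P(\|E_k\|>\eta)\le8e^{-c_1/\alpha_k}
$$

for some $c_1=c_1(\beta,\eta)\in(0,1]$. We work on the event that $\mathcal E_N$ occurs and $\|E_k\|\le\eta$ for all $k\le N$. By (17), it has the stated probability.

*Step 2: the iterates stay near the cycle.* By Lemma 10 and Lyapunov's theorem, there are a Euclidean norm $|\cdot|_*$ and $\mu_*,\epsilon>0$ such that, for all small $\alpha$,

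$$
|Z+\alpha V(Z)-Z^*|_*\le(1-\mu_*\alpha)|Z-Z^*|_*\qquad\text{whenever }|Z-Z^*|_*\le2\epsilon.
$$

Decrease $\epsilon$ so that $|Z_k-Z^*|_*\le\epsilon$ implies that $v_k$ is tame.

Suppose that $|Z_i-Z^*|_*\le\epsilon$ for all $i\le k$, where $k<N$. Then Lemmas 11 and 12 apply at these times. For $i\le\min(J,k+1)$ they give $Z_i=Z^*+\mathcal O(\eta)$. For $i\ge J$, put $\tilde Z_i=Z_i-b_i-E_i$, so that $\tilde Z_i=Z_i+\mathcal O(\eta)$. Equation (18) gives

$$
\tilde Z_{i+1}=\tilde Z_i+\alpha_iV(\tilde Z_i)+\mathcal O(\eta\alpha_i)\qquad(J\le i\le k).
$$

Consequently,

$$
|\tilde Z_{i+1}-Z^*|_*\le(1-\mu_*\alpha_i)|\tilde Z_i-Z^*|_*+\mathcal O(\eta\alpha_i).
$$

It follows that $Z_{k+1}=Z^*+\mathcal O(\eta)$, with a constant independent of $k$. For small $\eta$ this closes the induction. Thus $Z_k=Z^*+\mathcal O(\eta)$ for all $k\le N$.

*Step 3: the residual.* The point $x_{k+1}$ has the same $z$ and $r$ as $v_k$, and its $y$-coordinate is $y_k(1+\mathcal O(\alpha_k))$. So, for small $\eta$, each of $x_0,\dots,x_k$ satisfies

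$$
\|x\|\le\tfrac12,\qquad r\ge\tfrac12\sqrt{\rho^*\alpha_k},\qquad|y-z-\zeta^*y|\le\tfrac14|\zeta^*|\,r.
$$

These conditions are convex, so they hold on the convex hull. Let $x$ be a point of the hull. If $|y|\ge r/2$, then

$$
|\nabla_zf(x)|=|y-z|\ge\tfrac14|\zeta^*|\,r.
$$

If $|y|<r/2$, then

$$
\partial_rf(x)=\frac{r(r^2-|y|^2)(r^2+3|y|^2)}{2(r^2+|y|^2)^2}\ge\frac r4.
$$

The theorem follows with $c_0=|\zeta^*|\sqrt{\rho^*}/8$. ∎

The proof also covers two variants.

1. Deleting $r$, the cutoff and the last term of $F$ leaves a quadratically constrained quadratic program in $\mathbb R^6$. In Lemma 10 the block then has the double eigenvalue $-2$, and $\operatorname{Re}A/3$ becomes $\operatorname{Re}A/2$. Steps 1 and 2 are unchanged and give $\mathcal G(x_k)=|y-z|\ge c_0\sqrt{\alpha_k}$. For this variant we claim the bound only at the iterates.
2. Formula (3) was used only through the first line of (15). Theorem 13 therefore also holds for the relaxed Polyak step $t_k=\beta(h)_+/\|g\|^2$ of [3, 4], with $\beta\in(0,1)$.

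### 5.3 Worst-case rates for SMBA

Small stepsizes are slow for a standard reason. Put $\epsilon=\min(1,S_N^{-1/2})$ and take $\mathcal Y=\mathbb R$, $h\equiv-1$ and $x_0=0$. Let $f'=-\epsilon$ on $(-\infty,1/\epsilon]$, let it rise linearly to $0$ on the next unit interval, and let it vanish afterwards. Then $f(x_0)-f^*\le2$, and $x_k=\epsilon S_k\le1/\epsilon$ for $k\le N$. Hence

$$
\mathcal G(x)=\min\big(1,S_N^{-1/2}\big)\qquad\forall x\in\operatorname{conv}\{x_0,\dots,x_N\}. \tag{21}
$$

**Theorem 14.** *For every $\beta\in(0,1)$ there are $L,B,\Delta,N_0,c_0>0$ with the following property. Let $N\ge N_0$ and $\alpha\in(0,1]$. Then there is a problem in dimension at most seven, with at most three convex constraints, that satisfies Assumptions 1 and 2 with constants $L$, $B$ and $c=3$. It has a feasible $x_0$ with $f(x_0)-f^*\le\Delta$ such that SMBA with $\alpha_k\equiv\alpha$ satisfies, with probability at least $4/5$,*

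$$
\mathcal G(x)\ge c_0N^{-1/4}\qquad\forall x\in\operatorname{conv}\{x_0,\dots,x_N\}.
$$

*Proof.* If $\alpha\le N^{-1/2}$, use (21). Otherwise put $\varsigma=N^{-1/2}/\alpha<1$ and rescale problem (7)–(8):

$$
\tilde f(x)=\frac{f(\varsigma x)}{\varsigma},\qquad\tilde h(x,j)=\frac{h(\varsigma x,j)}{\varsigma},\qquad\tilde{\mathcal Y}=\mathcal Y/\varsigma,\qquad\tilde L_j=2\varsigma.
$$

The constants $L$, $B$ and $c$ remain valid. By (3), multiplying the iterates by $\varsigma$ gives the iterates of SMBA on the original problem with stepsize $N^{-1/2}$. Gradients at corresponding points agree.

For large $N$ we have $N^{-1/2}\le\eta$ and $9(N+1)e^{-c_1\sqrt N}\le1/10$, so Theorem 13 gives the claim. The initial gap is $\mathcal O(N^{-1/2}/\varsigma)=\mathcal O(\alpha)$. ∎

By (2), this matches the first stepsize choice after Theorem 7. With the best constant stepsize in $(0,1]$, SMBA therefore needs $\Theta(\epsilon^{-4})$ iterations in the worst case to reach residual $\epsilon$ with probability $1/2$.

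For decaying stepsizes, (14) need only hold eventually.

**Theorem 15.** *Let $\beta\in(0,1)$, and let $(\alpha_k)$ be positive and nonincreasing, with*

$$
\alpha_k\ln k\to0,\qquad(\alpha_k-\alpha_{k+1})/\alpha_k^2\to0.
$$

*For problem (7)–(8) there are a feasible $x_0$ and an index $k_0$ such that, with probability at least $4/5$,*

$$
\mathcal G(x)\ge c_0\sqrt{\alpha_k}\qquad\text{for all }k\ge k_0\text{ and all }x\in\operatorname{conv}\{x_{k_0},\dots,x_k\}.
$$

*Proof.* For large $k_0$, the tail $(\alpha_k)_{k\ge k_0}$ satisfies (14), and $9\sum_{k\ge k_0}e^{-c_1/\alpha_k}\le1/10$. Appendix A constructs a feasible $x_0$ from which SMBA surely reaches, at time $k_0$, the point (20) associated with this tail. Apply Theorem 13 with $N=\infty$. ∎

We draw two consequences.

1. Let $\alpha_k=\alpha_0(k+1)^{-a}$, with $0<a<1$ and $\alpha_0\le1$. Theorem 15 gives a residual of order at least $N^{-a/2}$. The finitely many iterates before $k_0$ have $\mathcal R>0$ by Appendix A, so this also bounds $\min_{k<N}\mathcal R(x_k)$. Example (21) gives order $N^{-(1-a)/2}$. Thus, for convex constraints, the exponent $\min(a,1-a)/2$ from Theorem 7 is exact. For $a\ge1$, (21) excludes every polynomial rate.
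2. Theorem 15 covers both stepsize rules proposed in [1] for convex objectives, of orders $k^{-1/2}$ and $k^{-1/2}/\ln k$. It also covers the average $\hat x_k=S_k^{-1}\sum_{i<k}\alpha_ix_i$ used there. Indeed, $\hat x_k$ is within a constant times $1/S_k$ of $\operatorname{conv}\{x_{k_0},\dots,x_k\}$, and $1/S_k=o(\sqrt{\alpha_k})$ for both rules. On the event of Theorem 15, $\mathcal G(\hat x_k)\ge c_0\sqrt{\alpha_k}/2$ for all large $k$.

## 6 Conclusions

Under Assumptions 1–3 and from a feasible start, SMBA extends to nonconvex problems with the KKT rate $N^{-1/4}$. Constant and polynomially decaying stepsizes in $(0,1]$ cannot improve this exponent, even with an exact objective gradient and three convex quadratic constraints. The obstruction is that the mean multipliers respond nonsymmetrically to the constraint values, which sustains a cycle at scale $\sqrt{\alpha_k}$. Our example has linearly dependent active gradients and uses the projection onto $\mathcal Y$. We leave open whether uniform linear independence, or an adaptive stepsize, gives a better rate.

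## Appendix A

*The initial segment in Theorem 15.* The hypotheses imply $1/\alpha_{k+1}-1/\alpha_k\to0$, so $\sum\alpha_k=\infty$.

Since $\vartheta$ is radial, $\partial_uf=-1$ on the hyperplane $u=0$, and projected gradient steps remain in it. Let $g(w,p)$ be the restriction of $f$ to this hyperplane, where $p=(y,z,r)$. Its gradient is globally Lipschitz, and

$$
\partial_wg=-1+\mathcal O(\|p\|^2),\qquad\nabla_pg=\mathcal O(\|p\|).
$$

For $w\le-2$ we have $\nabla g=(-1,0)$.

Choose $k_1$ so that, for $k\ge k_1$, we have $\alpha_k\le1$ and $\alpha_k\nabla g$ is $1/2$-Lipschitz. Then $I-\alpha_k\nabla g$ is a bijection. Take $k_0$ large, with $\sum_{k_1\le k<k_0}\alpha_k\ge4$. Let $x_{k_0}$ be the point (20) with $\alpha_{k_0}$ in place of $\alpha_0$. Define earlier points backward by

$$
x_k-\alpha_k\nabla g(x_k)=x_{k+1},
$$

until $\Sigma_k:=\sum_{k\le i<k_0}\alpha_i$ first reaches $4$.

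In this range $\Sigma_k\le5$ and $\|p_k\|\le(1+\mathcal O(\alpha_k))\|p_{k+1}\|$. Hence $\|p_k\|^2=\mathcal O(\alpha_{k_0})$. Each backward step lowers $w+|y|^2$ by $\alpha_k(1-\mathcal O(\alpha_{k_0}))\ge\alpha_k/2$. This quantity vanishes at $x_{k_0}$, so it is at most $-\Sigma_k/2$ at $x_k$. When $\Sigma_k$ reaches $4$ we thus have $w\le-2$. For all earlier $k$, obtain $x_k$ from $x_{k+1}$ by lowering $w$ by $\alpha_k$.

All these points lie in $\mathcal Y$ and satisfy $h(x_k,j)\le w+|y|^2\le0$. The feasibility steps are therefore idle, and SMBA started at $x_0$ follows this sequence for every choice of samples.

For $k<k_0$, all three constraints are strictly satisfied at $x_k$, and $w<1$. Near $x_k$, no admissible multiplier or normal vector can cancel $\partial_wf\le-1/2$. Hence $\mathcal R(x_k)>0$.
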